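# CoinSwitch: One-Gradient Nonconvex Optimization on Dependent Data with a Mixing-Free Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and exponential moving averages (EMAs) remove gradient noise by low-pass filtering. Dependent data put noise in exactly the band that such filters keep. Accordingly, on a general Markov stream with mixing time $\tau$, the known guarantees for methods that evaluate one gradient per sample are $\tau$ times worse than the i.i.d. complexity $\epsilon^{-4}$. We show that this factor can be removed. Our method, CoinSwitch, uses coin tosses to assign consecutive samples to two query points. For smooth sample losses it finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4}+\tau\epsilon^{-3})$ samples, and we prove a matching lower bound. More generally, if averages of $N$ noise terms decay like $N^{-a}$ with $a\le 1/2$, the minimax complexity is $\Theta(\epsilon^{-\max\{4,\,1+1/a\}})$. The i.i.d. rate therefore survives long-range dependence exactly up to Hurst exponent $2/3$. On Markov data, the factor $\tau$ is unavoidable for every method whose query path has small quadratic variation, including OptEMA and AdaGrad-Norm. A parameter-free variant attains the new rates up to logarithms and is zero-noise optimal.

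## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\mathbb E_{\xi\sim\mathcal D}[f(\mathbf x;\xi)],\tag{1}$$

where $f$ is $L$-smooth, possibly nonconvex, and has initial gap at most $\Delta$. The aim is a point with $\mathbb E\|\nabla f(\mathbf x_{\rm out})\|\le\epsilon$. The samples $\xi_1,\xi_2,\dots$ arrive in a stream and need not be independent. As in SGD and Adam, each sample is used for one gradient evaluation.

**Low-Pass Filtering.** Yuan [1] describes the EMA as a temporal low-pass filter and tunes it by feedback. The resulting one-gradient method, OptEMA, attains $\widetilde{\mathcal O}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ on i.i.d. data with noise level $\sigma$. Independent noise has a flat spectrum, so that setting cannot reveal whether low frequencies are the right place to measure a gradient. Dependent data can.

**Limitations of Existing Analyses.** On a Markov stream with mixing time $\tau$, the noise power near frequency zero can be of order $\tau\sigma^2$. The known one-gradient bounds for general chains therefore scale as $\tau\epsilon^{-4}$ [7, 8, 9]. This is usually explained by saying that $T$ dependent samples are worth $T/\tau$ independent ones. That explanation is correct for estimating one gradient. We show that it is not correct for finding a stationary point.

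**Motivation and Contributions.** A method chooses where it queries, so it can move its signal away from frequency zero. Switching rapidly between two points measures their gradient difference, and the slow noise common to both points cancels. Long averages are then needed only at occasional anchor points. This leads to the following results.

- **The minimax complexity.** Let $\nu\le2\sigma$ measure the change of the stochastic gradient between consecutive samples. For Markov data with smooth sample losses, the one-gradient complexity is
$$\Theta\Big(\frac{L\Delta\nu^2}{\epsilon^4}+\frac{\tau L\Delta\sigma}{\epsilon^3}\Big)$$
when $\epsilon$ is small and $\nu\ge\sigma/\sqrt\tau$ (Theorems 5 and 10). There are no logarithmic factors, and the leading term does not involve $\tau$.
- **A phase transition under long memory.** If noise averages decay like $N^{-a}$, plain averaging gives complexity $\epsilon^{-2-1/a}$. The minimax complexity is $\epsilon^{-\max\{4,1+1/a\}}$, which is polynomially smaller for every $a<1/2$.
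- **What the improvement requires.** On Markov data, any modulus of continuity of the noise removes $\tau$ from the leading term (Theorem 6). Without continuity, no method can do so (Theorem 10). Methods whose query paths have small quadratic variation cannot do so even for additive noise (Theorem 11).
- **Noise adaptivity.** The rates hold up to logarithms without knowledge of any problem parameter (Theorem 7).

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes the algorithm, Section 5 states the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**One-Gradient and Two-Gradient Methods.** On i.i.d. data, SGD needs $\mathcal O(\epsilon^{-4})$ samples [2]. SPIDER and STORM evaluate each sample at two points and need $\widetilde{\mathcal O}(\epsilon^{-3})$ samples when the sample losses are smooth [3, 4]. Arjevani et al. [6] proved the corresponding lower bounds under bounded variance and mean-squared smoothness, building on the chain constructions of Carmon et al. [5]. We use the same chain principle with a different function, in which all links share one noisy block of variables. Our lower bounds contain i.i.d. statements as special cases. We need these for tightness and claim no priority for them.

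**Dependent Data.** Dorfman and Levy [7], Even [8], and Beznosikov et al. [9] obtain nonconvex guarantees under Markov sampling, with the mixing time multiplying $\epsilon^{-4}$. For finite chains, Even [8] avoids the $\epsilon^{-4}$ term by storing one gradient per state. That bound depends on the hitting time, which grows with the number of states. Our results allow arbitrary, unobserved state spaces.

**Randomization against Correlated Noise.** Modulating a signal to escape slow noise goes back to Dicke's radiometer [10], and randomizing within matched pairs goes back to Fisher [11]. Granichin [12] uses random inputs to estimate parameters under nearly arbitrary noise. Closest in spirit is the work of Prokhorov et al. [13] on zeroth-order strongly convex optimization, where the mixing time enters through its sum with the dimension. We apply randomization to first-order nonconvex problems, where the noise also depends on the query point.

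**Other Ingredients.** Nested anchors are due to Zhou, Xu and Gu [14]. The descent inequality for normalized steps is from Cutkosky and Mehta [15]. Selection among candidates by validation follows [2, 16].

**Summary.** Table 1 compares the guarantees.

*Table 1. Sample complexity for fixed $L,\Delta,\sigma$.*

| Result | Data | Gradients per sample | Smooth noise used | Complexity |
|---|---|---|---|---|
| SGD [2], OptEMA [1] | i.i.d. | 1 | no | $\widetilde{\mathcal O}(\epsilon^{-4})$ |
| SPIDER [3], STORM [4] | i.i.d. | 2 | yes | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
| [7, 8, 9] | Markov | 1 | varies | $\widetilde{\mathcal O}(\tau\epsilon^{-4})$ |
| Theorem 10(b) | decay $N^{-a}$ | 1 | no | $\Theta(\epsilon^{-2-1/a})$ |
| Theorems 5, 10(a) | Markov | 1 | yes | $\Theta(\epsilon^{-4}+\tau\epsilon^{-3})$ |
| Theorems 5, 10(a) | decay $N^{-a}$ | 1 | yes | $\Theta(\epsilon^{-\max\{4,1+1/a\}})$ |

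## 3 Preliminaries

At time $t=1,\dots,T$, a *one-gradient method* chooses a query $\bar{\mathbf x}_t$ as a measurable function of its random coins and the earlier answers. It receives $\nabla f(\bar{\mathbf x}_t;\xi_t)$ and does not see $\xi_t$. At the end it may output any point. The stream is independent of the coins and is not affected by the queries.

Let $\mathcal F_t$ be generated by the coins and $\xi_1,\dots,\xi_t$. Fix an integer $\tau\ge1$ and an exponent $a\in(0,1/2]$, and set

$$\boldsymbol\zeta_t(\mathbf x):=\nabla f(\mathbf x;\xi_t)-\nabla f(\mathbf x),\qquad e(N):=\min\{1,(\tau/N)^a\}.$$

**Assumption 1 (Objective).** The gradient of $f$ is $L$-Lipschitz, and $f(\mathbf x_0)-\inf f\le\Delta$.

**Assumption 2 (Dependent Noise).** For all $t\ge0$, $N\ge1$ and $\mathcal F_t$-measurable $\mathbf x$,

$$\Big\|\frac1N\sum_{s=1}^N\boldsymbol\zeta_{t+s}(\mathbf x)\Big\|_{L^2}\le\sigma e(N),\qquad \|\boldsymbol\zeta_{t+2}(\mathbf x)-\boldsymbol\zeta_{t+1}(\mathbf x)\|_{L^2}\le\nu .$$

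**Assumption 3 (Continuity of the Noise).** There is a nondecreasing function $\omega$ such that, for all $t\ge0$, $N\ge1$, $r>0$ and $\mathcal F_t$-measurable $\mathbf x,\mathbf y$ with $\|\mathbf x-\mathbf y\|\le r$,

$$\Big\|\frac1N\sum_{s=1}^N\big(\boldsymbol\zeta_{t+s}(\mathbf x)-\boldsymbol\zeta_{t+s}(\mathbf y)\big)\Big\|_{L^2}\le\omega(r)\,e(N).$$

We call the noise *Lipschitz* if this holds with $\omega(r)=2Lr$.

**Remark.** ❶ The first part of Assumption 2 implies the second with $\nu=2\sigma$. Slowly changing streams can have much smaller $\nu$.

❷ I.i.d. data with bounded variance and mean-squared smoothness give Lipschitz noise with $\tau=1$ and $a=1/2$.

❸ Suppose that each $f(\cdot;\xi)$ is $L$-smooth and that $\|\boldsymbol\zeta_t(\mathbf x)\|\le\sigma$. By Lemma 12, a Markov chain with stationary law $\mathcal D$ and mixing time $t_{\rm mix}$ gives Lipschitz noise with $a=1/2$ and $\tau=8t_{\rm mix}$, from any initial state. Mixing coefficients of order $k^{-2a}$ give the cases $a<1/2$. The number $1-a$ plays the role of the Hurst exponent.

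**Notation.** We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between lines. The quantity

$$N_\epsilon:=\tau(\sigma/\epsilon)^{1/a}$$

is the averaging length that estimates one gradient to accuracy $\epsilon$. When $\sigma=0$, we read $N_\epsilon/\sigma$ as $0$.

## 4 The CoinSwitch Algorithm

### 4.1 Measuring a Difference by Random Switching

The routine $\mathrm{Switch}(\mathbf x,\mathbf y,n)$ consumes the next $n$ pairs of consecutive samples. For each pair, a fresh fair coin decides which sample is evaluated at $\mathbf x$. The other is evaluated at $\mathbf y$. The routine returns the mean of the answers at $\mathbf x$ minus the mean of the answers at $\mathbf y$.

**Lemma 1** (Proof in Appendix B). *Under Assumptions 2 and 3, let $\mathbf x,\mathbf y$ be determined before a call that starts at a deterministic time, with $\|\mathbf x-\mathbf y\|\le r$. Then*

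$$\big\|\mathrm{Switch}(\mathbf x,\mathbf y,n)-(\nabla f(\mathbf x)-\nabla f(\mathbf y))\big\|_{L^2}\le\omega(r)\,e(n)+\frac{\nu}{\sqrt n}.$$

The first term is affected by the dependence, but it is small when the points are close. The second term does not shrink with the distance, but it decays as if the data were independent.

### 4.2 Combining Differences across Scales

Define the *level* of an integer $k\ge0$ as the largest $j\le J$ such that $2^j$ divides $k$. In particular, $0$ has level $J$.

**Algorithm 1: CoinSwitch**

1. **Input:** $\mathbf x_0$, stepsize $\eta$, iteration count $K$, depth $J\ge0$, batch sizes $n_0,\dots,n_J$.
2. **For** $k=0,\dots,K-1$, with $j$ the level of $k$:
   - If $j=J$, let $\mathbf m_k$ be the mean of the next $n_J$ stochastic gradients, all taken at $\mathbf x_k$.
   - If $j<J$, let $k'=k-2^j$ and $\mathbf m_k=\mathbf m_{k'}+\mathrm{Switch}(\mathbf x_k,\mathbf x_{k'},n_j)$.
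   - Set $\mathbf x_{k+1}=\mathbf x_k-\eta\,\mathbf m_k/\|\mathbf m_k\|$, taking no step if $\mathbf m_k=\mathbf 0$.
3. **Output** a uniformly random element of $\mathbf x_0,\dots,\mathbf x_{K-1}$.

The algorithm stores no samples and needs $\mathcal O(J+1)$ vectors of memory.

## 5 Convergence Guarantees

### 5.1 Analysis for CoinSwitch

We first bound the tracking error, then convert that bound into stationarity, and finally choose the batch sizes.

**Lemma 2** (Proof in Appendix C.1). *Under Assumptions 2 and 3, every $k$ satisfies*

$$\|\mathbf m_k-\nabla f(\mathbf x_k)\|_{L^2}\le\mathcal E:=\sigma e(n_J)+\sum_{j<J}\Big(\omega(2^j\eta)\,e(n_j)+\frac{\nu}{\sqrt{n_j}}\Big).$$

*The algorithm uses at most $n_J+2K\sum_{j\le J}2^{-j}n_j$ samples. Assumption 3 is not needed when $J=0$.*

**Lemma 3** (Proof in Appendix C.2). *If Assumption 1 also holds, then*

$$\mathbb E\|\nabla f(\mathbf x_{\rm out})\|\le\frac{\Delta}{\eta K}+\frac{L\eta}2+2\mathcal E.$$

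The two errors in Lemma 1 are expensive at opposite ends of the range of levels. For $B,N\ge1$ we therefore take

$$n_J=\lceil N\rceil,\qquad n_j=\big\lceil B\,2^{j/2}+N\,2^{-3(J-j)/2}\big\rceil\quad(j<J).\tag{2}$$

**Lemma 4** (Proof in Appendix C.3). *For Lipschitz noise, schedule (2) uses at most $C[N+K(B+2^{-J}N)]$ samples, and*

$$\mathcal E\le C\Big[\frac{\nu}{\sqrt B}+\big(\sigma+(2^J-1)L\eta\big)\Big(\frac\tau N\Big)^a\Big].$$

**Theorem 5** (Proof in Appendix C.4). *Let Assumptions 1–3 hold with Lipschitz noise, and let $\epsilon^2\le L\Delta$. Take $\eta=\epsilon/L$, $K=\lceil L\Delta/\epsilon^2\rceil$, and the least $J\ge0$ with $2^J\ge\sigma/\epsilon$. Use (2) with $B=1+\nu^2/\epsilon^2$ and $N=1+N_\epsilon$. Then $\mathbb E\|\nabla f(\mathbf x_{\rm out})\|\le C\epsilon$, and the number of samples is at most*

$$C\Big[\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\nu^2}{\epsilon^4}+\Big(1+\frac{L\Delta}{\sigma\epsilon}\Big)N_\epsilon\Big].$$

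Removing $\tau$ from the leading term does not require smooth sample losses.

**Theorem 6** (Proof in Appendix C.5). *Let Assumptions 1–3 hold with $a=1/2$, and suppose that $\omega(r_0)\le\sigma/\sqrt\tau$ for some $r_0>0$. If $\epsilon\le\min\{\sigma,Lr_0,\sqrt{L\Delta}\}$, then CoinSwitch with suitable parameters attains $\mathbb E\|\nabla f(\mathbf x_{\rm out})\|\le C\epsilon$ with at most*

$$C\Big[\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{\tau\Delta\sigma^2}{r_0\,\epsilon^3}+\frac{\tau\sigma^2}{\epsilon^2}\Big]$$

*samples.*

A grid search with validation removes the tuning.

**Theorem 7** (Proof in Appendix C.6). *There is a one-gradient method, with inputs $\mathbf x_0$ and $T$ only, such that Assumptions 1–3 with Lipschitz noise imply $\mathbb E\|\nabla f(\mathbf x_{\rm out})\|=\widetilde{\mathcal O}\big((1+L+\Delta)\,r(T)\big)$, where*

$$r(T):=T^{-1/2}+\nu^{1/2}T^{-1/4}+\sigma^{\frac{1-a}{1+a}}(\tau/T)^{\frac a{1+a}}+\sigma(\tau/T)^a.$$

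**Remark.** ❶ For Markov data,

$$r(T)=T^{-1/2}+\nu^{1/2}T^{-1/4}+(\tau\sigma)^{1/3}T^{-1/3}+\sigma\sqrt{\tau/T}.$$

The first two terms are at most the i.i.d. rate of [1]. Dependence affects only terms that decay at least as fast as the STORM rate.

❷ At $\sigma=\nu=0$ the bound is $\widetilde{\mathcal O}(T^{-1/2})$, with no dependence on $\tau$. The method is therefore zero-noise optimal in the sense of [1].

### 5.2 Lower Bounds

The hard function has $M$ stages and variables $\mathbf x=(\mathbf z,\mathbf y_1,\dots,\mathbf y_M)\in(\mathbb R^D)^{M+1}$. In stage $k$, the method must align the shared noisy block $\mathbf z$ with a hidden vector $\mathbf u_k$. Doing so reveals a direction $\mathbf v_k$, and moving $\mathbf y_k$ along it opens the next stage. We call $(\mathbf u,\mathbf v)$ *admissible* if $3\le\|\mathbf u_k\|\le5$ and $\|\mathbf v_k\|=1$ for all $k$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\rho_R(\mathbf y)=\psi(2-\|\mathbf y\|/R)\,\mathbf y$, and define

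$$\hat{\mathbf z}=\rho_{R_0}(\mathbf z),\qquad h_k=\langle\mathbf u_k,\hat{\mathbf z}\rangle,\qquad w_k=\langle\mathbf v_k,\rho_{R_1}(\mathbf y_k)\rangle,$$

$$p_k=\sin^2\!\big(\tfrac\pi2\psi(w_k-2)\big),\qquad \alpha_k=(1-p_k)\prod_{j<k}p_j,$$

$$\phi(w)=\int_{-\infty}^w\psi(t-1)\psi(4-t)\,dt,\qquad \Phi(w)=3\int_{-\infty}^w\psi(t+2)\psi(3-t)\,dt.$$

The objective is

$$F(\mathbf x)=\frac12\|\mathbf x\|^2-\Lambda\sum_{k=1}^M\phi(w_k)-\sum_{k=1}^M\alpha_k\big[h_k+\psi(h_k-1)\Phi(w_k)\big].\tag{3}$$

**Lemma 8** (Proof in Appendix D.1). *There are absolute constants $R_0,\Lambda,R_1$ such that, for all $M$, $D$ and admissible $(\mathbf u,\mathbf v)$:*

*(a) $F(\mathbf 0)-\inf F\le CM$ and $\|\nabla^2F\|\le C$.*

*(b) Each $\alpha_k$ is $C$-Lipschitz. For any vectors $\mathbf b_k$, the gradient and Hessian of $\sum_k\alpha_k\langle\mathbf b_k,\hat{\mathbf z}\rangle$ have norm at most $C\max_k\|\mathbf b_k\|$.*

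*(c) $\|\nabla F(\mathbf x)\|\ge1$ whenever $w_M\le1$.*

We next define the streams. Let $\gamma=\mathcal N(\mathbf 0,\frac{16}DI_D)$. A *noise vector* is a draw from $\gamma$, replaced by $\mathbf 0$ if its norm exceeds $5$. Let the $\mathbf n_t$ be independent noise vectors. Let $\mathbf s_t=(\mathbf s_{t,0},\dots,\mathbf s_{t,M})$ be a tuple of independent noise vectors that is redrawn with probability $1/P$ at each step and otherwise kept. Here $P\ge1$ is an integer. Then $\xi_t=(\mathbf n_t,\mathbf s_t)$ is a stationary Markov chain with mixing time at most $2P$. Set

$$F(\mathbf x;\xi_t)=F(\mathbf x)-\langle\mathbf q_t,\mathbf z\rangle-\sum_{k=1}^M\alpha_k\langle\mathbf b_{t,k},\hat{\mathbf z}\rangle.$$

The redraws split $\{1,\dots,T\}$ into $Z$ *holding intervals*, the longest of length $\ell_{\max}$. The *quadratic variation* of the query path is $Q=\sum_{t<T}\|\bar{\mathbf x}_{t+1}-\bar{\mathbf x}_t\|^2$. For $S>0$ we use three models, each with an information budget $\mathcal I$.

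| Model | $\mathbf q_t$ | $\mathbf b_{t,k}$ | $\mathcal I$ |
|---|---|---|---|
| (W) white | $S\mathbf n_t$ | $\mathbf 0$ | $T/S^2$ |
| (G) gated | $\mathbf 0$ | $S\mathbf s_{t,k}$ | $(Z+M)/S^2$ |
| (A) additive | $S(\mathbf n_t+\mathbf s_{t,0})$ | $\mathbf 0$ | $(Z+M\ell_{\max}+C\ell_{\max}^2Q)/S^2$ |

**Lemma 9** (Proof in Appendix D.2). *There is an absolute constant $\kappa>0$ with the following property. Fix a model and $T,M,S,P$, and let $D$ be sufficiently large. Suppose that a method satisfies $\mathbb P(\mathcal I>\kappa M/2)\le1/4$ for every admissible $(\mathbf u,\mathbf v)$. Then $\mathbb P(\|\nabla F(\mathbf x_{\rm out})\|\ge1)>1/2$ for some admissible $(\mathbf u,\mathbf v)$.*

For a class of problems, let $T^\star(\epsilon)$ be the least $T$ such that, in every dimension, some one-gradient method attains $\mathbb E\|\nabla f(\mathbf x_{\rm out})\|\le\epsilon$ on the whole class. The method may know all class parameters.

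**Theorem 10** (Proof in Appendix D.3). *Let $\sigma/\sqrt\tau\le\nu\le2\sigma$ and $\epsilon\le c\min\{\sigma,L\Delta/\sigma\}$. The following hold up to factors depending only on $a$.*

*(a) Under Assumptions 1–3 with Lipschitz noise,*

$$T^\star(\epsilon)\asymp\frac{L\Delta\nu^2}{\epsilon^4}+\frac{L\Delta}{\sigma\epsilon}\,N_\epsilon.$$

*(b) Under Assumptions 1 and 2 alone,*

$$T^\star(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}\,N_\epsilon.$$

*The hard instances have noise bounded by $\sigma$, and those in (a) have $L$-smooth sample losses. For $a=1/2$, their streams are stationary Markov chains with mixing time at most $2\tau$.*

The next theorem shows that a sharper analysis of the usual EMA methods could not give the bound in (a).

**Theorem 11** (Proof in Appendix D.4). *Consider the class in Theorem 10(a) with $a=1/2$ and $\nu=2\sigma$. Put $T_0=\tau L\Delta\sigma^2\epsilon^{-4}$ and $\ell=\tau\ln(3+T_0)$, and let $\epsilon^2\le c\min\{L\Delta,\sigma^2/\ell\}$. Suppose that, on every instance whose noise does not depend on $\mathbf x$, a method satisfies*

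$$\mathbb E\|\nabla f(\mathbf x_{\rm out})\|\le\epsilon\qquad\text{and}\qquad\mathbb E[Q]\le\frac{c\,\Delta\sigma^2}{L\ell^2\epsilon^2}.$$

*Then $T\ge cT_0$.*

**Remark.** ❶ For Markov chains with smooth sample losses and noise bounded by $\sigma$, the minimax complexity is $\Theta(L\Delta\sigma^2\epsilon^{-4}+t_{\rm mix}L\Delta\sigma\epsilon^{-3})$. Dependence costs only a constant factor exactly when $t_{\rm mix}=\mathcal O(\sigma/\epsilon)$.

❷ For fixed class parameters, the exponent in Theorem 10(a) equals $4$ exactly when $a\ge1/3$.

❸ Both variants of OptEMA take steps of squared length at most a constant times $\|\mathbf m_t\|^2/(1+\sum_{j\le t}\|\mathbf m_j\|^2)$, where $\mathbf m_t$ is their first-moment EMA [1]. The steps are bounded, so $\mathbb E\sum_t\|\mathbf m_t\|^2$ is polynomial in $T$. Summing and applying Jensen's inequality gives $\mathbb E[Q]=\mathcal O(\log T)$. The same argument covers AdaGrad-Norm and any mini-batch size. Hence, as $\epsilon\to0$, these methods need order $\tau$ times as many samples as CoinSwitch, whatever output rule they use.

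## 6 Conclusion

We determined the one-gradient complexity of smooth nonconvex optimization on dependent streams. If the noise may vary arbitrarily with the query point, plain averaging is optimal and dependence multiplies the whole cost. If the noise is smooth, random switching separates the cost into an i.i.d. term and a dependence term. The i.i.d. term dominates as $\epsilon\to0$ for every finite mixing time, and for long memory up to Hurst exponent $2/3$.

Our model excludes streams that react to the queries, as in on-policy reinforcement learning. The parameter-free method relies on validation and loses logarithmic factors. It would be useful to obtain the same rate from a single closed-loop recursion.

# Appendix

Appendix A contains a supporting lemma. Appendices B, C and D prove the results of Sections 4, 5.1 and 5.2, respectively.

## A Notations and Supporting Lemmas

Define $\beta(k)=\sup_{t\ge1}\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\xi_{t+k}\mid\mathcal F_t),\mathcal D\big)$. The mixing time of a Markov chain is the least $k$ for which the $k$-step law from every state is within total variation distance $1/4$ of $\mathcal D$.

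**Lemma 12.** *Let $\mathbf h(\cdot)$ be an $\mathcal F_t$-measurable random function with $\|\mathbf h(\xi)\|\le1$ and $\mathbb E_{\xi\sim\mathcal D}\mathbf h(\xi)=\mathbf 0$. Then*

$$\mathbb E\Big\|\frac1N\sum_{s=1}^N\mathbf h(\xi_{t+s})\Big\|^2\le\min\Big\{1,\ \frac{1+4\sum_{k=1}^{N-1}\beta(k)}N\Big\}.$$

*The numerator is at most $8t_{\rm mix}$ for a Markov chain, and at most $4P-3$ for the streams of Section 5.2.*

*Proof.* For $t<i<j$,

$$\mathbb E\langle\mathbf h(\xi_i),\mathbf h(\xi_j)\rangle\le\mathbb E\big\|\mathbb E[\mathbf h(\xi_j)\mid\mathcal F_i]\big\|\le2\beta(j-i).$$

Expanding the square proves the inequality. For a Markov chain, the standard bound $\beta(k)\le2^{-\lfloor k/t_{\rm mix}\rfloor}$ gives $\sum_{k\ge1}\beta(k)\le2t_{\rm mix}-1$. For the streams of Section 5.2, $\beta(k)\le(1-1/P)^k$, and these bounds sum to $P-1$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

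Number the samples of the call $1,\dots,2n$. Let $c_i=1$ if sample $2i-1$ is evaluated at $\mathbf x$, and $c_i=-1$ otherwise. Put

$$\mathbf d_i=\boldsymbol\zeta_{2i-1}(\mathbf x)-\boldsymbol\zeta_{2i}(\mathbf x)+\boldsymbol\zeta_{2i-1}(\mathbf y)-\boldsymbol\zeta_{2i}(\mathbf y).$$

Checking the two values of $c_i$ shows that the error of the routine equals

$$\frac1{2n}\sum_{s=1}^{2n}\big(\boldsymbol\zeta_s(\mathbf x)-\boldsymbol\zeta_s(\mathbf y)\big)+\frac1{2n}\sum_{i=1}^nc_i\mathbf d_i.$$

By Assumption 3, the first term has $L^2$ norm at most $\omega(r)e(2n)\le\omega(r)e(n)$.

The signs $c_i$ are independent of each other, of $\mathbf x,\mathbf y$, and of the entire stream. The cross terms in the second sum therefore have mean zero. Assumption 2 gives $\|\mathbf d_i\|_{L^2}\le2\nu$, so the second term has $L^2$ norm at most $\nu/\sqrt n$. ∎

## C Proofs for Section 5.1

### C.1 Proof of Lemma 2

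If $k$ has level $j<J$, then $k'=k-2^j$ has a strictly larger level, and $\|\mathbf x_k-\mathbf x_{k'}\|\le2^j\eta$. Unrolling the recursion writes $\mathbf m_k-\nabla f(\mathbf x_k)$ as one level-$J$ averaging error plus at most one Switch error from each lower level. All batches start at deterministic times. Assumption 2, Lemma 1 and the triangle inequality in $L^2$ give the error bound.

Iteration $0$ uses $n_J$ samples. At most $2^{-j}K$ of the other iterations have level $j$, and each uses at most $2n_j$ samples. ∎

### C.2 Proof of Lemma 3

Write $\mathbf e_k=\mathbf m_k-\nabla f(\mathbf x_k)$. If $\mathbf m_k\ne\mathbf 0$, then

$$\Big\langle\nabla f(\mathbf x_k),\frac{\mathbf m_k}{\|\mathbf m_k\|}\Big\rangle\ge\|\mathbf m_k\|-\|\mathbf e_k\|\ge\|\nabla f(\mathbf x_k)\|-2\|\mathbf e_k\|.$$

Smoothness now gives

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-\eta\|\nabla f(\mathbf x_k)\|+2\eta\|\mathbf e_k\|+L\eta^2/2.$$

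This also holds when $\mathbf m_k=\mathbf 0$. Sum over $k$, divide by $\eta K$, and apply Lemma 2. ∎

### C.3 Proof of Lemma 4

Let $j<J$. Since $a\le1/2$, we have $e(n_j)\le(\tau/N)^a2^{3(J-j)/4}$. Hence

$$\omega(2^j\eta)e(n_j)\le2L\eta\,2^J(\tau/N)^a\,2^{-(J-j)/4},\qquad\frac{\nu}{\sqrt{n_j}}\le\frac{\nu}{\sqrt B}\,2^{-j/4}.$$

Both bounds sum geometrically. The sum is empty for $J=0$, and $2^J\le2(2^J-1)$ otherwise. This proves the bound on $\mathcal E$.

For the cost, every $j\le J$ satisfies

$$2^{-j}n_j\le2B\,2^{-j/2}+2N\,2^{-J}2^{-(J-j)/2}.$$

Sum over $j$ and use Lemma 2. ∎

### C.4 Proof of Theorem 5

The parameters satisfy

$$\nu/\sqrt B\le\epsilon,\qquad(2^J-1)L\eta\le2\sigma,\qquad\sigma(\tau/N)^a\le\epsilon.$$

Lemmas 3 and 4 give the accuracy. The sample bound follows from Lemma 4, because $K\le2L\Delta/\epsilon^2$ and $2^{-J}N\le1+\epsilon N_\epsilon/\sigma$. ∎

### C.5 Proof of Theorem 6

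Take $\eta$ and $K$ as in Theorem 5, and set

$$J=\lfloor\log_2(r_0/\eta)\rfloor,\qquad n_J=\lceil\tau\sigma^2/\epsilon^2\rceil,\qquad n_j=\lceil2^{j/2}\sigma^2/\epsilon^2\rceil\quad(j<J).$$

We may take $\nu=2\sigma$. For $j<J$ we have $\omega(2^j\eta)e(n_j)\le\sigma/\sqrt{n_j}$. Thus $\mathcal E\le\epsilon+3\epsilon\sum_j2^{-j/4}\le C\epsilon$, and Lemma 3 gives the accuracy.

By Lemma 2, the cost is at most $C[n_J+K\sigma^2/\epsilon^2+K2^{-J}n_J]$. Finally, $K2^{-J}\le2K\eta/r_0\le4\Delta/(r_0\epsilon)$. ∎

### C.6 Proof of Theorem 7

**The method.** Let $G=1+(1+\lfloor\log_2T\rfloor)^4$ and $T'=\lfloor T/(2G)\rfloor$. If $T'=0$, return $\mathbf x_0$. This happens only for $T\le C$, and $\|\nabla f(\mathbf x_0)\|\le\sqrt{2L\Delta}\le L+\Delta$.

Otherwise, let $K,2^J,B,N$ range over the powers of two in $[1,T]$. For each choice that needs at most $T'$ samples, run Algorithm 1 from $\mathbf x_0$ with schedule (2) and $\eta=K^{-1/2}$. The outputs, together with $\mathbf x_0$, form at most $G$ candidates. Average $T'$ further gradients at each candidate, and return the candidate whose average has the smallest norm. The total cost is at most $T$.

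**One candidate is good.** Put $\epsilon=C'r(T')$ for a large absolute constant $C'$. If $\epsilon>1$, the candidate $\mathbf x_0$ has gradient norm at most $(L+\Delta)\epsilon$.

Otherwise, choose $K,2^J,B,N$ as the least powers of two that are at least $1$ and at least $\epsilon^{-2}$, $\sigma/\epsilon$, $\nu^2/\epsilon^2$ and $N_\epsilon$, respectively. Then $2^J\le N$, and the cost bound in Lemma 4 is at most

$$C\big[\epsilon^{-2}+\nu^2\epsilon^{-4}+N_\epsilon/(\sigma\epsilon)+N_\epsilon\big].$$

By the definition of $r$, each term in brackets is at most $T'/C'^2$. So this choice lies in the grid and is run. Lemmas 3 and 4 bound its expected gradient norm by $C(1+L+\Delta)\epsilon$.

**Selection.** The returned gradient norm exceeds that of any candidate by at most twice the largest validation error. By Assumption 2, the largest error has expectation at most $\sqrt G\,\sigma(\tau/T')^a\le\sqrt G\,r(T')$. Since $r(T')\le\sqrt{T/T'}\,r(T)\le2\sqrt G\,r(T)$, the theorem follows. ∎

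## D Proofs for Section 5.2

### D.1 Proof of Lemma 8

For $R\ge1$, the map $\rho_R$ is the identity on the ball of radius $R$ and has norm at most $2R$. Its first two derivatives are bounded by an absolute constant $C_\rho$. The functions $\phi,\Phi$ are nonnegative, nondecreasing and bounded, with bounded first and second derivatives. We have $\phi'\le1$ everywhere, $\phi'=1$ on $[2,3]$, and $\Phi'=3$ on $[-1,2]$. Also $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$.

Write $r_k=h_k+\psi(h_k-1)\Phi(w_k)$ and $H=\sum_k\alpha_kr_k$.

**Choosing the constants.** We have $\|\nabla_{\mathbf z}H\|\le C_0$, where $C_0$ does not depend on $R_0,R_1,\Lambda$. Set $R_0=C_0+1$. The $r_k$ are then uniformly bounded. Since $\sum_k|\partial\alpha_k/\partial p_j|\le2$, it follows that $|\partial H/\partial w_j|\le C_1$, where $C_1$ does not depend on $R_1,\Lambda$. Set $\Lambda=C_1+4$ and $R_1=C_\rho(\Lambda+C_1)+1$.

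**Parts (a) and (b).** Let $\vartheta_j=\frac\pi2\psi(w_j-2)$, and consider the unit vector

$$\Psi=\bigotimes_{j=1}^M(\cos\vartheta_j,\sin\vartheta_j).$$

Then $\alpha_k=\|\Pi_k\Psi\|^2$, where $\Pi_k$ projects onto the coordinates whose first cosine factor is in position $k$. These projections have orthogonal ranges.

Differentiate along a line traversed at unit speed. We have $|\dot\vartheta_j|\le C\|\dot{\mathbf y}_j\|$ and $|\ddot\vartheta_j|\le C\|\dot{\mathbf y}_j\|^2$, so $\|\dot\vartheta\|,\|\ddot\vartheta\|\le C$. Let $\Psi_j$ and $\Psi_{jl}$ be obtained from $\Psi$ by rotating factor $j$, or factors $j$ and $l$, through a right angle. The vectors $\Psi$, $\Psi_j$ and $\Psi_{jl}$ $(j<l)$ are orthonormal, and

$$\dot\Psi=\sum_j\dot\vartheta_j\Psi_j,\qquad\ddot\Psi=\sum_j\ddot\vartheta_j\Psi_j-\|\dot\vartheta\|^2\Psi+2\sum_{j<l}\dot\vartheta_j\dot\vartheta_l\Psi_{jl}.$$

Thus $\|\dot\Psi\|,\|\ddot\Psi\|\le C$. By Cauchy–Schwarz,

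$$\sum_k|\dot\alpha_k|\le2\|\dot\Psi\|\le C,\qquad\sum_k|\ddot\alpha_k|\le2\|\ddot\Psi\|+2\|\dot\Psi\|^2\le C.$$

The product rule now proves (b). It also bounds $\nabla^2H$, because each $r_k$ is bounded together with its first two derivatives. The Hessian of $\sum_k\phi(w_k)$ is block diagonal with bounded blocks. Finally, $F(\mathbf 0)=0$ and $F\ge-CM$. This proves (a).

**Part (c).** If $\|\mathbf z\|\ge R_0$, or $\|\mathbf y_j\|\ge R_1$ for some $j$, then that block of $\nabla F$ has norm at least $1$ by the choice of constants. Otherwise all cutoffs are locally the identity.

If some $w_j\in[2,3]$, then $\langle\nabla_{\mathbf y_j}F,\mathbf v_j\rangle\le3-\Lambda+C_1=-1$.

In the remaining case, let $k$ be the first index with $w_k<2$. It exists because $w_M\le1$. Near $\mathbf x$ we have $\alpha_k=1$, and all other weights vanish. There are two possibilities.

- If $h_k<2$, then $\langle\nabla_{\mathbf z}F,\mathbf u_k\rangle\le h_k-\|\mathbf u_k\|^2\le-\|\mathbf u_k\|$.
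- If $h_k\ge2$, then $\langle\nabla_{\mathbf y_k}F,\mathbf v_k\rangle\le w_k-\Phi'(w_k)\le-1$. Here we use $\Phi'=3$ on $[-1,2]$ and $\Phi'\ge0$ below $-1$.

In both cases $\|\nabla F(\mathbf x)\|\ge1$. ∎

### D.2 Proof of Lemma 9

Draw the $\mathbf u_k$ from $\gamma$ and the $\mathbf v_k$ uniformly from the unit sphere, all independently. Treat the output as query number $T+1$, which receives no answer.

**The ideal run.** We define an auxiliary run with untruncated Gaussian noise vectors and a stage counter that starts at $1$. In stage $k$, the oracle answers with the gradient of the function obtained from $F(\cdot;\xi_t)$ by replacing $p_j$ and $\phi(w_j)$ with $0$ for all $j\ge k$. This makes $\alpha_j=0$ for $j>k$. An answered query with $h_k>1$ *solves* stage $k$, and the counter increases after the answer. The run stops if stage $M$ is solved.

The term $\psi(h_k-1)\Phi(w_k)$ and its gradient vanish when $h_k\le1$. Define the *$k$-locked run* by deleting this term and never advancing the counter beyond $k$. This run does not involve $\mathbf v_k$. Its queries agree with those of the ideal run up to and including the query that solves stage $k$.

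By Chebyshev's inequality, each query of the $k$-locked run has $w_k>1$ with probability at most $4R_1^2/D$. Let $\mathcal G$ be the event that:

- $(\mathbf u,\mathbf v)$ is admissible;
- no noise vector is truncated up to time $T$;
- every ideal query made in a stage $k$ has $w_j\le1$ for all $j\ge k$.

A union bound and the concentration of Gaussian norms give $\mathbb P(\mathcal G)\ge0.95$ for large $D$, uniformly over methods. On $\mathcal G$, the real and ideal runs coincide until the ideal run stops. If it does not stop, the output has $w_M\le1$, and Lemma 8(c) gives $\|\nabla F(\mathbf x_{\rm out})\|\ge1$.

**Information within a stage.** Fix $k$ and consider the $k$-locked run, on the event that it reaches stage $k$. Let $\mathcal H_0$ contain:

- the coins and all redraw times;
- $\mathbf u_j$, $\mathbf v_j$ and all $\mathbf b_{t,j}$, for $j<k$;
- the starting time of stage $k$, and the noise vectors entering $\mathbf q_t$ before that time.

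The starting time is determined by the other listed variables. Given $\mathcal H_0$, the vector $\mathbf u_k$ and the remaining noise vectors are therefore independent with law $\gamma$.

Put $\lambda(\mathbf x)=\psi(2-\|\mathbf z\|/R_0)\prod_{j<k}p_j\in[0,1]$. The unknown part of the locked sample function is $-\lambda(\mathbf x)\langle\mathbf u_k+\mathbf b_{t,k},\mathbf z\rangle-\langle\mathbf q_t,\mathbf z\rangle$. Its gradient is determined by

$$\mathbf Y_t=\lambda(\bar{\mathbf x}_t)(\mathbf u_k+\mathbf b_{t,k})+\mathbf q_t\qquad\text{and}\qquad\langle\mathbf u_k+\mathbf b_{t,k},\mathbf z_t\rangle,$$

where $\mathbf z_t$ is the $\mathbf z$-block of the query. In model (G) we reveal more, and redefine $\mathbf Y_t=\mathbf u_k+\mathbf b_{t,k}$.

Let $V_i$ be the span of the $\mathbf z$-blocks of the first $i$ queries of the stage. Form $\mathcal H_i$ by adding to $\mathcal H_0$ the first $i$ vectors $\mathbf Y_t$, and the projections onto $V_i$ of $\mathbf u_k$ and of all remaining noise vectors. Query $i+1$ is then $\mathcal H_i$-measurable.

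Given $\mathcal H_i$, the next observation is a fixed linear function of a Gaussian vector. By induction, the posterior is Gaussian, with the covariance it would have if the same measurements had been fixed in advance. The coordinates in $V_i^\perp$ decouple into identical scalar regressions. Hence

$$\mathrm{Cov}(\mathbf u_k\mid\mathcal H_i)=\frac{16}{D(1+I_i)}\,\mathrm{Proj}_{V_i^\perp},\tag{4}$$

where $I_i$ is the Fisher information of the scalar regression, in units in which the prior variance is $1$. It is nondecreasing in $i$ and depends only on the redraw times, the starting time and the first $i$ values of $\lambda$. In particular, $I_{i+1}$ is $\mathcal H_i$-measurable.

**Solving a stage requires information.** Call stage $k$ *cheap* if it is solved by its $(i+1)$-st query and $I_i\le\kappa$. Let $i_*$ be the last index within the horizon with $I_i\le\kappa$. It is a stopping time. The martingale $\boldsymbol\mu_i=\mathbb E[\mathbf u_k\mid\mathcal H_i]$ satisfies, by (4),

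$$\mathbb E\|\boldsymbol\mu_{i_*}\|^2\le16-\frac{16(D-T)}{D(1+\kappa)}\le16(\kappa+T/D).$$

Doob's maximal inequality gives

$$\mathbb P\Big(\max_{i\le i_*}\|\boldsymbol\mu_i\|\ge\frac1{4R_0}\Big)\le256R_0^2(\kappa+T/D).$$

Recall that $\|\hat{\mathbf z}\|\le2R_0$. Outside the event above, query $i+1$ with $i\le i_*$ can have $h_k>1$ only if $\langle\mathbf u_k-\boldsymbol\mu_i,\hat{\mathbf z}\rangle>1/2$. By (4) and Chebyshev's inequality, this has probability at most $256R_0^2/D$ for each $i$. Therefore

$$\mathbb P(\text{stage $k$ is cheap})\le256R_0^2(\kappa+2T/D).$$

Choose $\kappa$ with $256R_0^2\kappa=1/40$. For large $D$ the bound is at most $1/20$. By Markov's inequality, the probability that at least $M/2$ stages are cheap is at most $1/10$.

**The total information is at most $\mathcal I$.** Let $I$ be the sum over all stages of the information collected before the solving query. Call the intersection of a stage with a holding interval a *piece*. There are at most $Z+M$ pieces. Different pieces of one stage have independent noise, so their contributions add.

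- In (W), each query contributes $\lambda^2/S^2\le1/S^2$.
- In (G), each piece contributes at most $1/S^2$.
- In (A), the first piece of a stage contributes at most $\ell_{\max}/S^2$, even if its vector $\mathbf s_{t,0}$ is known. There are at most $Z$ other pieces. One of length $n$, with values $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$, contributes $S^{-2}$ times
$$\boldsymbol\lambda^\top(\mathrm{Id}+\mathbf 1\mathbf 1^\top)^{-1}\boldsymbol\lambda=\min_{\theta\in\mathbb R}\big\{\|\boldsymbol\lambda-\theta\mathbf 1\|^2+\theta^2\big\}\le1+\sum_{i=1}^n(\lambda_i-\lambda_1)^2.$$
On $\mathcal G$, these are values of the $C$-Lipschitz function $\alpha_k\,\psi(2-\|\mathbf z\|/R_0)$. By Cauchy–Schwarz, the last sum is at most $Cn^2$ times the quadratic variation within the piece.

Thus $I\le\mathcal I$ on $\mathcal G$ in all three models.

**Conclusion.** If all $M$ stages are solved and $I\le\kappa M/2$, then at least $M/2$ of them are cheap. So with probability at least $0.95-0.25-0.1>1/2$, the event $\mathcal G$ holds and stage $M$ is unsolved. Averaging over $(\mathbf u,\mathbf v)$ yields an admissible choice with the stated property. ∎

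### D.3 Proof of Theorem 10

**Upper bounds.** For (a), apply Theorem 5 at accuracy $\epsilon/C$. In the stated range, both $L\Delta/\epsilon^2$ and $N_\epsilon$ are at most $L\Delta N_\epsilon/(\sigma\epsilon)$. For (b), apply Lemmas 2 and 3 with $J=0$ and $n_0=\lceil N_\epsilon\rceil$, taking $\eta,K$ as in Theorem 5. Rescaling $\epsilon$ changes $N_\epsilon$ by a factor that depends only on $a$.

**Rescaling the hard instance.** For $L'>0$, let $\mathbf x_0=\mathbf 0$ and

$$f(\mathbf x;\xi)=\frac{4\epsilon^2}{L'}F\Big(\frac{L'\mathbf x}{2\epsilon};\xi\Big).$$

Noise vectors are symmetric, so the noise is centered under the stationary law. By Lemma 8, there is an absolute constant $C_2$ such that:

- $f$ is $C_2L'$-smooth, with initial gap at most $C_2M\epsilon^2/L'$;
- the noise has norm at most $C_2S\epsilon$ and is $C_2SL'$-Lipschitz in $\mathbf x$;
- in models (W) and (A), the noise does not depend on $\mathbf x$.

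Take $M=\lfloor L'\Delta/(C_2\epsilon^2)\rfloor$. In each case below, the restriction on $\epsilon$ gives $M\ge1$, so $M\asymp L'\Delta/\epsilon^2$. Whenever Lemma 9 applies, it gives an instance with $\mathbb E\|\nabla f(\mathbf x_{\rm out})\|>\epsilon$.

**The first term of (a).** Use (W) with $P=1$, $L'=L/C_2$ and $S=\nu/(2C_2\epsilon)$. The noise is i.i.d., does not depend on $\mathbf x$, and has norm at most $\nu/2\le\sigma$. All assumptions therefore hold. Lemma 9 applies if $T\le\kappa MS^2/2$. Hence $T^\star\ge cL\Delta\nu^2/\epsilon^4$.

**The second term of (a).** Use (G) with an integer $P\ge\tau$, and set

$$\delta=(\tau/P)^a,\qquad S=\frac{\delta\sigma}{2C_2\epsilon},\qquad L'=\frac{L\epsilon}\sigma.$$

The noise has norm at most $\delta\sigma/2$ and Lipschitz constant at most $\delta L/2$. Since $\epsilon\le c\sigma$, every sample loss is $L$-smooth. Because $a\le1/2$,

$$\frac\delta2\min\{1,2\sqrt{P/N}\}\le\delta\min\{1,(P/N)^a\}\le e(N).\tag{5}$$

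Lemma 12 and (5) verify the averaging conditions in Assumptions 2 and 3. Consecutive noise terms differ only at a redraw, so their mean-square difference is at most $\delta^2\sigma^2/P\le\sigma^2/\tau\le\nu^2$.

We have $\mathbb E Z\le1+T/P$, so $Z\le4(1+T/P)$ with probability at least $3/4$. Put $S_0=\sqrt{20/\kappa}$. If $S\ge S_0$ and $T\le\kappa MPS^2/16$, then on that event

$$\mathcal I\le\frac{5M}{S^2}+\frac{4T}{PS^2}\le\frac{\kappa M}2.$$

Lemma 9 gives $T^\star\ge cMPS^2$.

For $a=1/2$, take $P=\tau$. For $a<1/2$, take

$$P=\Big\lfloor\tau\Big(\frac{\sigma}{2C_2S_0\epsilon}\Big)^{1/a}\Big\rfloor.$$

In both cases, $\epsilon\le c\sigma$ ensures $P\ge\tau$, $S\ge S_0$ and $PS^2\ge c_aN_\epsilon$, where $c_a>0$ depends only on $a$. Since $M\asymp L\Delta/(\sigma\epsilon)$, this proves the second term. The larger of the two terms is at least half their sum, which proves (a).

**Part (b).** Repeat the last construction with $L'=L/C_2$. Assumptions 1 and 2 still hold, and now $M\asymp L\Delta/\epsilon^2$. ∎

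### D.4 Proof of Theorem 11

Suppose that $T<cT_0$. Use model (A) and the rescaling of Appendix D.3, with $P=\tau$, $L'=L/C_2$ and $S=\sigma/(2C_2\epsilon)$. The noise does not depend on $\mathbf x$. Lemma 12 and (5) with $\delta=1$ show that the instance belongs to the class.

Let $Q$ be the quadratic variation in the original variables. In the variables of $F$ it equals $Q'=(L'/2\epsilon)^2Q$. Since $MS^2\asymp L\Delta\sigma^2/\epsilon^4$, the hypotheses give

$$T/\tau\le Cc\,MS^2,\qquad\ell\le Cc\,S^2,\qquad\ell^2\,\mathbb E[Q']\le Cc\,MS^2,$$

where $c$ is the constant in the statement and $C$ does not depend on it.

Each of the following events has probability at most $1/20$:

$$Z>20(1+T/\tau),\qquad Q'>20\,\mathbb E[Q'],\qquad\ell_{\max}>\lceil\tau\ln(20T)\rceil.$$

The first two bounds are Markov's inequality. The third is a union bound over the starting time of a holding interval. Outside these events, $\ell_{\max}\le5\ell$ and

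$$\mathcal I\le\frac{C\big(1+T/\tau+M\ell+\ell^2\,\mathbb E[Q']\big)}{S^2}\le Cc\,M.$$

For sufficiently small $c$, this is at most $\kappa M/2$. Lemma 9 then gives an instance with $\mathbb E\|\nabla f(\mathbf x_{\rm out})\|>\epsilon$, a contradiction. ∎
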